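# When Less Structure Ignores Wrong Labels: A Sharp Capacity Threshold for Minimal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

*SiMCoding* trains a network by Maximal Coding Rate Reduction (MCR²) at a coarse coding precision, so that each class collapses to a line. When a fraction $\alpha$ of the labels is corrupted, its training accuracy stalls near $1-\alpha$, although its optimality theory describes solutions that fit every label. We ask whether this plateau is a true local maximum of the noisy objective. We first show that the rank-one code of the true classes is an exact critical point under every labelling. Its stability is decided by the feature dimension per training sample. For classes on independent Gaussian subspaces, we find the sharp threshold for every number of classes, symmetric noise rate and precision. Below it, nearby gradient flow converges exactly to a noise-free code, even though the model contains better-scoring solutions. Above it, the code is unstable. At the precisions recommended for *SiMCoding* and noise rates up to one half, the threshold has a closed form, and no network fixed before the noise is drawn can exceed it. With twenty classes, it is more than 400 times larger for *SiMCoding* than for standard MCR².

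## 1 Introduction

Labels collected in practice are often wrong, and a useful representation should not follow them. The MCR² principle [2] has been reported to tolerate such errors, although it contains no mechanism for detecting them. Zhou, Lanfranchi and Yang [1] recently found a particularly clear form of this behaviour. Their method, *SiMCoding*, coarsens the coding precision until each class occupies about one dimension. On CIFAR-20 with corruption ratio $\alpha$, its training accuracy settles near $1-\alpha$, while cross-entropy fits almost all the corrupted labels.

However, the available theory does not account for this plateau. The optima described in [1, 2, 4] place the *observed* classes in orthogonal subspaces, so they memorise the wrong labels. The closest study of MCR² under label noise [3] bounds the influence of one sample and compares class spectra while the features are held fixed. It does not decide whether training moves those features.

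This suggests a simple question. Suppose a network has placed each *true* class on its own line. *Can the wrong labels move it at all, and how large must the network be before they do?* We answer it for the empirical objective, with a constant fraction of wrong labels.

Our contributions are the following:

- We characterise the representations with orthogonal classes on which wrong labels exert no gradient. They are exactly those supported on mutually orthogonal lines.
- For Gaussian subspace features, we determine the sharp dimension threshold below which the noise-free code attracts gradient flow. There it is a local maximiser that is not global.
- Throughout the range of precisions and noise rates considered for *SiMCoding*'s practical rule, we give this threshold in closed form and show that it is the best possible over all networks.
- We prove stability for arbitrary features of small leverage, without distributional assumptions.

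## 2 Method

### 2.1 Preliminary

There are $K\ge2$ true classes $C_1,\dots,C_K$, each with $M$ samples, and $m=KM$. Sample $n$ has true label $y_n$. The observed labels are independent, with $\Pr(\tilde y_n=i)=T_{y_ni}$, where

$$T_{jj}=1-\alpha,\qquad T_{ji}=\beta:=\frac{\alpha}{K-1}\quad(i\ne j),\qquad 0<\alpha<1-\frac1K .$$

Let $S_i=\{n:\tilde y_n=i\}$. Fix an output dimension $d>K$ and a precision $\epsilon$, and put $a=d/\epsilon^2$. For unit vectors $z_n\in\mathbb R^d$, the objective is

$$\Delta\mathcal R(Z)=\frac12\log\det\Big(I+\frac am\sum_n z_nz_n^\top\Big)-\sum_i\frac{|S_i|}{2m}\log\det\Big(I+\frac a{|S_i|}\sum_{n\in S_i}z_nz_n^\top\Big),\tag{1}$$

with empty classes omitted. As in [3], each sample is normalised. The practical range recommended in [1] is $\epsilon^2\le d/(3\sqrt K)$, that is, $a\ge3\sqrt K$. *SiMCoding* uses equality.

We consider networks that end in a linear layer and a normalisation:

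$$z_n=Wh_n/\|Wh_n\|.$$

Their *feature dimension* is $p=\operatorname{rank}[h_1,\dots,h_m]$.

### 2.2 The Clean Code and Its Geometrical Interpretation

A representation is a **clean code** if $z_n=\pm u_{y_n}$ for some orthonormal $u_1,\dots,u_K$. Reading off the line returns the true label. The accuracy of a clean code against the observed labels is therefore $1-\alpha+o(1)$, the height of the plateau.

**Theorem 1.** *Let $Z$ have unit columns, with different true classes orthogonal. The following are equivalent.*

1. *Any two columns are parallel or orthogonal.*
2. *$Z$ is a critical point of (1) on the product of spheres, for every labelling and every $\epsilon$.*
3. *For some $\epsilon$, $Z$ is a critical point for every labelling with exactly one wrong label.*

A clean code thus receives zero gradient from every mini-batch, whatever its labels. By contrast, if a class contains two features at an oblique angle, some single wrong label already produces a gradient.

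Wrong labels act on a clean code only at second order. A correctly labelled sample is pulled back towards its line. A mislabelled sample gains by leaving it, either *out* into an unused dimension or *in* towards the line of its observed class. A network with few features must move the two kinds of sample together. A network with many features can move them separately.

Let $W_0$ produce a clean code. We call $W_0$ **stable** if it is a local maximiser of (1) in $W$, and gradient ascent flow from every sufficiently close point converges to a clean code. We call it **unstable** if the Hessian in $W$ has a positive eigenvalue. An unstable point remains unstable when earlier layers are also trained.

### 2.3 Noise Capacity of Minimal Representations

The two escape routes lead to the constants

$$\gamma_{\rm out}=\frac{\Big(\sqrt{(1-\alpha)(K-1+a\alpha)}-\sqrt{\alpha\,(1+a(1-\alpha))}\Big)^2}{K+a},\qquad \gamma_{\rm in}=\frac{\big(\sqrt{1-\alpha}-\sqrt\beta\big)^2}{2}.$$

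Set $\gamma^\star=\min\{\gamma_{\rm out},\gamma_{\rm in}\}$.

In the **Gaussian subspace model**, each class has its own subspace, with one constant coordinate and $r$ nuisance coordinates:

$$h_n=e_{y_n}\otimes(1,\xi_n),\qquad \xi_n\sim\mathcal N(0,I_r).$$

The $\xi_n$ are independent of each other and of the label noise. The matrix $W_0$ discards the nuisance coordinates and sends $h_n$ to $u_{y_n}$. For $r<M$ we have $p=K(r+1)$ almost surely.

**Theorem 2.** *In the Gaussian subspace model, let $a\ge3\sqrt K$ and $\alpha\le1/2$. Let $m\to\infty$ with $p/m\to\gamma\in(0,1)$. With probability tending to one:*

- ***Exact immunity:*** *if $\gamma<\gamma^\star$, then $W_0$ is stable, and it is not a global maximiser.*
- ***Loss of immunity:*** *if $\gamma>\gamma^\star$, then $W_0$ is unstable.*

Theorem 4 in Appendix B gives the sharp threshold for all $a$ and $\alpha$.

The next result allows arbitrary features. Rescale them so that $\|W_0h_n\|=1$, and let $\ell$ be the largest within-class leverage:

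$$\ell=\max_n\ h_n^\top\Big(\sum_{n'\in C_{y_n}}h_{n'}h_{n'}^\top\Big)^{\dagger}h_n .$$

**Theorem 3.** *Let $a>0$, and fix any network that produces a clean code, before the label noise is drawn.*

- ***Universal limit:*** *if $p\ge(\gamma^\star+\eta)m$ with $\eta>0$, then $W_0$ is unstable with probability at least $1-Ce^{-cm}$.*
- ***Distribution-free immunity:*** *$W_0$ is stable with probability at least $1-Cme^{-c/\ell}$.*

*The positive constants depend only on $K,d,a,\alpha$ and, in the first part, on $\eta$.*

**Effect of the precision.** The two radicands in $\gamma_{\rm out}$ increase with $a$, while their difference is always $K-1-K\alpha$. Hence $\gamma_{\rm out}$ strictly decreases with $a$, and

$$\gamma^\star\sim\frac{(K-1-K\alpha)^2}{4\alpha(1-\alpha)}\,\frac{\epsilon^4}{d^2}\qquad(\epsilon\to0).$$

Rank one and coarse precision therefore play separate roles. Rank one removes the gradient of the wrong labels. Coarse precision determines how large a network can withstand their curvature.

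**Optimality of the *SiMCoding* rule.** Fix $\alpha\le1/2$, set $a=3\sqrt K$ and let $K$ grow. Then $\gamma_{\rm out}\to1-\alpha$ and $\gamma_{\rm in}\to(1-\alpha)/2$. For all large $K$, the threshold is therefore exactly $\gamma_{\rm in}$. This value does not depend on $\epsilon$, so by Theorem 3 no precision does better.

**Overly coarse precision.** Outside the range of Theorem 2, a third instability can occur first, in which samples of two classes tilt collectively towards each other's lines. Appendix B.2 gives an example where it lowers the Gaussian threshold strictly below $\gamma^\star$.

## 3 Numerical Evaluation

Table 1 evaluates the formulas at the CIFAR-20 settings of [1], where $K=20$ and $d=512$. No networks were trained for this paper.

**Table 1:** Critical feature dimension per training sample.

| $\alpha$ | MCR² ($\epsilon^2=0.5$) | *SiMCoding* ($a=3\sqrt{20}$) | Upper limit for every $\epsilon$ ($\gamma_{\rm in}$) |
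|---|---|---|---|
| 0.1 | $6.9\times10^{-4}$ | 0.294 | 0.384 |
| 0.2 | $3.1\times10^{-4}$ | 0.207 | 0.313 |
| 0.3 | $1.8\times10^{-4}$ | 0.151 | 0.253 |
| 0.4 | $1.2\times10^{-4}$ | 0.110 | 0.198 |
| 0.5 | $7.4\times10^{-5}$ | 0.079 | 0.148 |

For scale, a last layer with 512 inputs and 50,000 training images has $p/m\approx0.01$. This lies below every *SiMCoding* entry and above every MCR² entry. The comparison is only indicative, since learned features are neither Gaussian nor independent of the noise.

## 4 Conclusion

The plateau at $1-\alpha$ can be a true, non-global local maximum of the noisy objective. In the Gaussian subspace model, this happens precisely below an explicit dimension threshold. In the range recommended for *SiMCoding*, that threshold is the best possible, and it falls as $\epsilon^4$ at fine precision.

The analysis is local: we do not prove that training from a random start reaches a clean code. The stability results concern the last layer, and the universal limit concerns networks chosen independently of the noise. Unbalanced classes and asymmetric noise are not treated.

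# Appendix

Appendix A discusses earlier work. Appendix B contains the full version of Theorem 2 and all proofs.

## A Related Work

### A.1 The Landscape of Maximal Coding Rate Reduction

Yu et al. [2] describe the global optima under rank constraints, and Zhou et al. [1] relate the class ranks to the precision. Wang et al. [4] show that the local maximisers of a regularised objective with free features separate the labelled classes. Its local geometry is studied further in [5]. The maximisers found here do not separate the observed classes. They exist because the features are tied together by a network.

### A.2 Learning with Noisy Labels

The closest work is [3]. For fixed isotropic class moments, it determines when the true subspace leads the spectrum of an observed class. It also notes that the tangent gradient vanishes under exact orthogonal isotropy. Theorem 1 identifies when the gradient vanishes for every labelling of a finite sample, and Theorems 2–4 decide stability. The spectral condition of [3] holds throughout our setting, on both sides of the threshold, so it does not detect this transition.

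For other losses, noise tolerance of population minimisers is studied in [6], and learning followed by memorisation in [7].

### A.3 Random Subspaces

We use Gordon's escape theorem [8]. The scalar threshold in Lemma 2 corresponds to the lower edge of Wachter's law [9]. Haikin, Zamir and Gavish [10] showed that this law is extremal among frames for moments of order at most four. Lemma 6 is a bound of the same kind, included as a tool and without a claim of novelty. Its proof combines the leave-one-out trace identity [11] with the usual count of pivotal coordinates of a monotone event [12].

## B Proofs

**Notations.** The set $C_j\cap S_i$ is the *cell* $(j,i)$, and $\hat T_{ji}=|C_j\cap S_i|/M$. By Hoeffding's inequality,

$$\Pr\big(\max_{j,i}|\hat T_{ji}-T_{ji}|>\zeta\big)\le2K^2e^{-2\zeta^2M}.\tag{2}$$

For a vector $x$ indexed by samples, $\bar x$ replaces each entry by its cell mean. For $x\in\mathbb R^K$, let $\mathbb E_jx$ and $\operatorname{Var}_jx$ be its mean and variance under the weights $(T_{ji})_i$. Put

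$$t_{ji}=aT_{ji},\qquad P=a(1-\alpha),\qquad N=a\beta,\qquad s=a/K .$$

Then $N<s<P$ and $P-s=(K-1)(s-N)$. Finally, write

$$w_t=\frac t{1+t},\qquad w_{ji}=w_{t_{ji}},\qquad \rho=w_P-w_N,\qquad \lambda(t,t')=\frac{t+t'}{(1+t)(1+t')}.$$

The objective is unchanged by a common orthogonal transformation, and by multiplying any $h_n$ by a non-zero scalar. We therefore assume $W_0h_n=e_{y_n}$. Let $V\subset\mathbb R^m$ be the row space of $[h_1,\dots,h_m]$, and let $V_j$ be its restriction to $C_j$. Each $V_j$ contains the constant vector $\mathbf 1$.

A perturbation $W'$ of $W_0$ moves $z_n$ with velocity $\delta_n$, equal to $W'h_n$ with coordinate $y_n$ set to zero. Thus $(\delta_{nk})_{n\in C_j}\in V_j$ for every $k\ne j$.

### B.1 Preliminaries

Set $C_k=\emptyset$ for $k>K$. For a non-empty set $S$ of samples, define

$$A^S_k=1+a\frac{|S\cap C_k|}{|S|},\qquad \sigma^S_{jk}=\sum_{n\in S\cap C_j}\delta_{nk},\qquad L_S(\delta)=\frac a{|S|}\sum_{j<k}\frac{(\sigma^S_{jk}+\sigma^S_{kj})^2}{A^S_jA^S_k}.$$

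**Lemma 1 (Hessian).** *The Hessian of (1) at $W_0$ is $-\frac amQ(\delta)$, where*

$$Q(\delta)=\sum_n\sum_{k\ne y_n}\hat D_{nk}\delta_{nk}^2+L_{[m]}(\delta)-\sum_iL_{S_i}(\delta)\tag{3}$$

*and, for $n$ in cell $(j,i)$,*

$$\hat D_{nk}=\Big(\frac1{A_k^{S_i}}-\frac1{A_j^{S_i}}\Big)-\Big(\frac1{A_k^{[m]}}-\frac1{A_j^{[m]}}\Big).$$

*Proof.* Let $z$ be the normalisation of $e+t\delta$, where $e$ is a unit vector and $\delta\perp e$. Then

$$zz^\top=ee^\top+t(e\delta^\top+\delta e^\top)+t^2(\delta\delta^\top-\|\delta\|^2ee^\top)+O(t^3).$$

The matrix in (1) belonging to $S$ is therefore $A+tX+t^2Y+O(t^3)$, with $A=\operatorname{diag}(A^S_k)$. The matrix $X$ has zero diagonal and entries $\frac a{|S|}(\sigma^S_{jk}+\sigma^S_{kj})$. So the log-determinant has no linear term. Its quadratic coefficient is

$$\operatorname{tr}A^{-1}Y-\tfrac12\operatorname{tr}(A^{-1}X)^2=\frac a{|S|}\Big[\sum_{n\in S}\sum_k\delta_{nk}^2\Big(\frac1{A^S_k}-\frac1{A^S_{y_n}}\Big)-L_S(\delta)\Big].$$

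Multiply by $|S|/(2m)$ and combine the terms of (1). The gradient in $Z$ vanishes, so the Hessian in $W$ depends only on the velocities. ∎

At $\hat T=T$, the coefficient $\hat D_{nk}$ becomes

$$D_{nk}=w_{ji}-w_s\quad(k>K),\qquad D_{nk}=w_{ji}-w_{ki}\quad(k\le K).$$

For fixed $k$, the variables $D_{nk}$ with $n\notin C_k$ are independent and identically distributed. There are two laws:

- For $k>K$, the law $D^{\rm out}$ takes the value $w_P-w_s$ with probability $1-\alpha$, and $w_N-w_s$ otherwise.
- For $k\le K$, the law $D^{\rm in}$ takes the value $\rho$ with probability $1-\alpha$, the value $-\rho$ with probability $\beta$, and $0$ otherwise.

**Lemma 2 (Scalar thresholds).** *Let $D$ take the values $b_+>0$ and $-b_-<0$ with probabilities $\pi_+,\pi_->0$, and be zero otherwise. Assume $\mathbb ED>0$. For $\tau>b_-$, put $\psi(\tau)=\mathbb E[D/(D+\tau)]$. Then $\psi$ has the maximum*

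$$\Gamma=\frac{(\sqrt{\pi_+b_+}-\sqrt{\pi_-b_-})^2}{b_++b_-}$$

*and strictly decreases to the right of its maximiser. For $D^{\rm out}$ and $D^{\rm in}$, the maxima are $\gamma_{\rm out}$ and $\gamma_{\rm in}$, attained respectively at*

$$\tau_{\rm out}=w_s+\sqrt{w_Pw_N},\qquad \tau_{\rm in}=\frac{(\sqrt P+\sqrt N)^2}{(1+P)(1+N)}\le1 .$$

*Proof.* The function $\psi$ is strictly concave in $1/\tau$. It is stationary where

$$\frac{\tau+b_+}{\tau-b_-}=\sqrt{\frac{\pi_+b_+}{\pi_-b_-}},$$

and substitution gives $\Gamma$. For $D^{\rm out}$,

$$\frac{b_+}{b_-}=\frac{K-1+a\alpha}{1+a(1-\alpha)},\qquad \frac{\pi_+b_+}{\pi_-b_-}=\frac{w_P}{w_N}>1 .$$

For $D^{\rm in}$, these ratios are $1$ and $P/N>1$. The stated values follow. Finally, $(1+P)(1+N)-(\sqrt P+\sqrt N)^2=(1-\sqrt{PN})^2\ge0$. ∎

We write $\psi_{\rm out}$ and $\psi_{\rm in}$ for the two functions.

The terms $L_S$ have bounded rank, but they can create an unstable direction and must be kept. They depend only on the cell means, so

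$$Q(\delta)=\sum_{n,k}\hat D_{nk}(\delta_{nk}-\bar\delta_{nk})^2+Q(\bar\delta).\tag{4}$$

Here $Q(\bar\delta)/M$ is a quadratic form in the cell means, with coefficients continuous in $\hat T$.

We evaluate this form at $\hat T=T$. It splits over the pairs $j<k$. Let $x_i$ be the mean of $\delta_{nk}$ on cell $(j,i)$, and let $x'_i$ be the mean of $\delta_{nj}$ on cell $(k,i)$. A pair $j\le K<k$ contributes

$$\sum_iT_{ji}(w_{ji}-w_s)x_i^2+w_s(\mathbb E_jx)^2-\sum_iT_{ji}w_{ji}x_i^2=-w_s\operatorname{Var}_jx.\tag{5}$$

A pair $j<k\le K$ contributes

$$\Phi(x,x')=\frac1a\Big[Kw_s^2(\mathbb E_jx+\mathbb E_kx')^2-\sum_iw_{ji}w_{ki}(x_i+x'_i)^2\Big].\tag{6}$$

To obtain (6), use $w_t-w_{t'}=(t-t')/((1+t)(1+t'))$ and the identity

$$t(t-t')x^2+t'(t'-t)x'^2-(tx+t'x')^2=-tt'(x+x')^2 .$$

### B.2 Properties of the Threshold

Define

$$F_\tau(x,x')=\Phi(x,x')+\tau(\operatorname{Var}_jx+\operatorname{Var}_kx').$$

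This form is invariant under adding multiples of $(\mathbf 1,-\mathbf 1)$, which correspond to rotations. Call $\tau$ *admissible* if $F_\tau$ is positive away from that line. Let $\tau_c$ be the infimum of the admissible values. By symmetry, it does not depend on $j,k$.

**Theorem 4.** *For every $a>0$ and $0<\alpha<1-1/K$, the conclusions of Theorem 2 hold with $\gamma^\star$ replaced by*

$$\gamma_G=\min\big\{\gamma_{\rm out},\ \psi_{\rm in}(\max\{\tau_{\rm in},\tau_c\})\big\}.$$

*Moreover, $\gamma_G=\gamma^\star$ whenever $a\ge3\sqrt K$ and $\alpha\le1/2$.*

Admissibility can be checked by one scalar inequality. Put $\lambda_i=\lambda(t_{ji},t_{ki})$ for $1\le i\le K$, and $\lambda_0=\lambda(s,s)$.

**Lemma 3.** *A number $\tau>\max_{1\le i\le K}\lambda_i$ is admissible if and only if*

$$(\tau-\lambda_0)\sum_{i=1}^K\frac{w_{ji}w_{ki}}{\tau-\lambda_i}<Kw_s^2.\tag{7}$$

*The value $1$ is admissible, and so is every $\tau>\tau_c$. For $\tau<\tau_c$, the form $F_\tau$ takes a negative value.*

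*Proof.* Let $c_i=w_{ji}w_{ki}/a$ and $v=\mathbb E_jx+\mathbb E_kx'$, and define

$$B=\sum_i\big[\tau(T_{ji}x_i^2+T_{ki}x_i'^2)-c_i(x_i+x_i')^2\big].$$

Since $c_i(1/T_{ji}+1/T_{ki})=\lambda_i<\tau$, the form $B$ is positive definite. Since $Kw_s^2/a=\lambda_0/2$,

$$F_\tau=B-\tfrac12(\tau-\lambda_0)v^2-\tfrac\tau2(\mathbb E_jx-\mathbb E_kx')^2.$$

Inverting each $2\times2$ block of $B$ gives

$$\max\frac{v^2}B=\frac2\tau\Big(1+2\sum_i\frac{c_i}{\tau-\lambda_i}\Big).$$

Thus (7) is equivalent to positive definiteness of $B-\frac12(\tau-\lambda_0)v^2$. If (7) holds, shift along $(\mathbf 1,-\mathbf 1)$ to make the two means equal; this proves admissibility. If it fails, a maximiser of $v^2/B$ has $v\ne0$ and $F_\tau\le0$.

At $\tau=1$, inequality (7) reads $\sum_iw_{t_{ji}t_{ki}}<Kw_{s^2}$. This follows because $w$ is concave and strictly increasing, and

$$\frac1K\sum_it_{ji}t_{ki}=s^2\big(1-(1-\alpha-\beta)^2\big)<s^2 .$$

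The form $F_\tau$ is non-decreasing in $\tau$, so every $\tau>\tau_c$ is admissible. Finally, suppose $F_\tau\ge0$, and let $\tau'>\tau$. Then $F_{\tau'}$ can vanish only when $x$ and $x'$ are constant. There it agrees with $F_1$, so $\tau'$ is admissible. Hence $\tau\ge\tau_c$. ∎

For example, take $K=20$, $\alpha=1/2$ and $a=1$. At $\tau=\tau_{\rm in}$, the two sides of (7) are approximately $0.057$ and $0.045$. Hence $\tau_c>\tau_{\rm in}$. Since $\gamma_{\rm out}\approx0.24>\gamma_{\rm in}$, this gives $\gamma_G<\gamma^\star$.

### B.3 Proof of Main Results

We need a deterministic criterion for stability and two facts about subspaces.

**Lemma 4 (Stability criterion).** *Fix $\kappa>0$. Fix numbers $\tau_k>w_s$ for $k>K$, and one common value $\tau_k>\max\{\tau_c,0\}$ for $k\le K$. There is $\zeta>0$, independent of $m$, with the following property.*

*Suppose $\max|\hat T_{ji}-T_{ji}|\le\zeta$, and $V_j=\mathbb R\mathbf 1+X_j$ for subspaces $X_j$ satisfying*

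$$\sum_{n\in C_j}D_{nk}(x_n-\bar x_n)^2\ge\tau_k\|\bar x\|^2+\kappa\|x\|^2\qquad(x\in X_j,\ k\ne j).\tag{8}$$

*Then $W_0$ is stable.*

*Proof.* Rotations of a clean code are critical points. The fields $\delta_n=\Theta e_{y_n}$, with $\Theta$ skew-symmetric, therefore lie in the kernel of $Q$.

Write $(\delta_{nk})_{n\in C_j}=\mu_{jk}\mathbf 1+x^{jk}$ with $x^{jk}\in X_j$. After subtracting a rotation field, we may assume $\mu_{jk}=0$ for $k>K$, and $\mu_{jk}=\mu_{kj}$ for $k\le K$. For small $\zeta$ we have $|\hat D-D|\le\kappa/2$. Then (4) and (8) give

$$Q(\delta)\ge\frac\kappa2\sum_{j,k}\|x^{jk}\|^2+\Big[\sum_{j,k}\tau_k\|\bar x^{jk}\|^2+Q(\bar\delta)\Big].$$

Divide the bracket by $M$, and view it as a form in $\mu$ and the cell means of the $x^{jk}$. We claim that it is positive definite at $\hat T=T$. By (5), a pair $j\le K<k$ contributes at least $(\tau_k-w_s)\mathbb E_jx^2$. By (6), a pair $j<k\le K$ contributes

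$$F_{\tau_k}(x+\mu_{jk}\mathbf 1,\ x'+\mu_{jk}\mathbf 1)+\tau_k\big[(\mathbb E_jx)^2+(\mathbb E_kx')^2\big].$$

This is non-negative. If it vanishes, then $x$ and $x'$ are constant with mean zero, and $\mu_{jk}=-\mu_{jk}$. This proves the claim.

Positive definiteness persists for small $\zeta$. Thus $Q(\delta)>0$ unless $\delta$ is a rotation field.

Let $\mathcal L=\{W:Wh_n\in\mathbb Re_{y_n}\text{ for all }n\}$. We have shown that the Hessian is negative definite on a linear complement $\mathcal N$ of $\mathcal L+\{\Theta W_0\}$. The map

$$(\Theta,U,E)\mapsto e^\Theta(W_0+U+E),\qquad U\in\mathcal L,\ E\in\mathcal N,$$

has surjective differential at zero. Every $W$ near $W_0$ thus has this form with small arguments.

Each $W_0+U$ produces a clean code, so it is critical and has the same value as $W_0$. For small $U$, its Hessian is uniformly negative definite on $\mathcal N$. Put $\mathcal E(W)=\Delta\mathcal R(W_0)-\Delta\mathcal R(W)$. Taylor's theorem and rotation invariance give local constants such that

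$$c\|E\|^2\le\mathcal E(W)\le C\|E\|^2,\qquad\|\nabla\mathcal E(W)\|\ge c\|E\|.$$

Hence $W_0$ is a local maximiser, and $\|\nabla\mathcal E\|^2\ge c'\mathcal E$ nearby. While the flow remains in this neighbourhood, $\mathcal E$ decays exponentially and the path has length at most $2\sqrt{\mathcal E(W(0))/c'}$. A flow that starts close enough therefore never leaves. It converges to a point with $E=0$, which produces a clean code. ∎

**Lemma 5 (Gaussian subspaces).** *Let $B$ be a symmetric $M\times M$ matrix, and let $\tau,\eta>0$ satisfy*

$$B+\tau I\succ0,\qquad\tau\operatorname{tr}(B+\tau I)^{-1}\le M-r-\eta M .$$

*Then $B$ is positive definite on the range of an $M\times r$ standard Gaussian matrix, with probability at least $1-Ce^{-cM}$. The constants depend only on $\eta$.*

*Proof.* Gordon's theorem [8] concerns a closed set $\mathcal S$ of unit vectors with width $\omega=\mathbb E\max_{x\in\mathcal S}\langle g,x\rangle$, where $g$ is standard Gaussian. If $\omega<\sqrt{k-1}$, a uniformly random subspace of codimension $k$ misses $\mathcal S$ with probability at least $1-3.5\exp(-(\sqrt{k-1}-\omega)^2/18)$.

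Take $\mathcal S=\{x:\|x\|=1,\ x^\top Bx\le0\}$, which we may assume non-empty. For $x\in\mathcal S$, Cauchy–Schwarz gives

$$\langle g,x\rangle^2\le g^\top(B+\tau I)^{-1}g\cdot x^\top(B+\tau I)x\le\tau\,g^\top(B+\tau I)^{-1}g .$$

Hence $\omega^2\le M-r-\eta M$. Apply the theorem with $k=M-r$. ∎

**Lemma 6 (Fixed subspaces).** *Let $D_1,\dots,D_L$ be independent copies of the variable in Lemma 2. Let $U\subset\mathbb R^L$ be a fixed subspace with $\dim U\ge(\Gamma+\eta)L$, where $\eta>0$. Put $\zeta=\eta b_-/4$. With probability at least $1-e^{-cL}$, some $x\in U$ satisfies $\sum_nD_nx_n^2<-\zeta\|x\|^2$. Here $c>0$ depends only on $\eta$ and the law of $D$.*

*Proof.* Let $\Omega$ be the event that no such $x$ exists, and assume $\Pr(\Omega)>0$. Let $f_n^\top$ be the rows of a matrix whose columns are an orthonormal basis of $U$. On $\Omega$,

$$A=\sum_n(D_n+2\zeta)f_nf_n^\top\succeq\zeta I .$$

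The numbers $g_n=f_n^\top A^{-1}f_n$ then lie in $[0,1/\zeta]$, and

$$\dim U=\operatorname{tr}(A^{-1}A)=\sum_n(D_n+2\zeta)g_n.\tag{9}$$

Let $\Omega_n\subset\Omega$ be the event that $\Omega$ holds after $D_n$ is reset to $-b_-$. This event is independent of $D_n$. On it, let $q$ be the value of $g_n$ after the reset.

If $f_n\ne0$, the Sherman–Morrison formula gives $g_n=1/(D_n+t)$ on $\Omega_n$, where $t=b_-+1/q$ does not depend on $D_n$. Averaging over $D_n$,

$$\mathbb E\frac{D_n+2\zeta}{D_n+t}=1-\Big(1-\frac{2\zeta}t\Big)(1-\psi(t))\le\Gamma+\frac\eta2 .$$

If $f_n=0$, the summand in (9) is zero. On $\Omega\setminus\Omega_n$, it is at most $(b_++2\zeta)/\zeta$. Taking the expectation of (9) given $\Omega$ therefore yields

$$\frac{\eta L}2\le\frac{b_++2\zeta}\zeta\sum_n\Pr(\Omega\setminus\Omega_n\mid\Omega).$$

Let $J=\#\{n:D_n=-b_-\}$. Since $\Pr(\Omega,\ D_n=-b_-)=\pi_-\Pr(\Omega_n)$, the last sum equals $\mathbb E[\pi_-L-J\mid\Omega]/\pi_-$. Jensen's inequality and Hoeffding's lemma give, for every $\theta>0$,

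$$\theta\,\mathbb E[\pi_-L-J\mid\Omega]\le\frac{\theta^2L}8+\log\frac1{\Pr(\Omega)} .$$

This conditional expectation is thus at most $\sqrt{(L/2)\log(1/\Pr(\Omega))}$. Combining the bounds gives $\log(1/\Pr(\Omega))\ge cL$. ∎

**Proof of Theorem 1.** Let $\Sigma$ and $\Sigma_i$ be the second moments of all features and of those in $S_i$. The Euclidean gradient at $z_n$ is

$$\frac am\big[(I+a\Sigma)^{-1}-(I+a\Sigma_{\tilde y_n})^{-1}\big]z_n .$$

Under statement 1, each $z_n$ is an eigenvector of both matrices. The gradient is then radial, which proves statement 2. Statement 2 implies statement 3.

Assume statement 3, and give a wrong label $i$ to one sample $n\in C_j$. Since $z_n$ is orthogonal to class $i$, it is an eigenvector of the new $\Sigma_i$. Criticality makes it an eigenvector of $\Sigma$, and hence of $B_j=\sum_{l\in C_j}z_lz_l^\top$. Neither $\Sigma$ nor $B_j$ depends on the observed labels, and $n$ was arbitrary. So this holds for every sample.

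Now take $n'\in C_j\setminus\{n\}$, with $n$ still mislabelled. Criticality at $z_{n'}$ makes it an eigenvector of $B_j-z_nz_n^\top$ as well. Thus $\langle z_n,z_{n'}\rangle z_n$ is a multiple of $z_{n'}$, which proves statement 1. ∎

**Proof of Theorem 3.** *Universal limit.* We first choose an output coordinate $k$. If $\gamma^\star=\gamma_{\rm out}$, take $k=d$.

Otherwise, consider the subspaces of $V$ supported on the individual classes. They are linearly independent, so one of them, say that of $C_k$, has dimension at most $p/K$. The restriction of $V$ to the complement of $C_k$ then has dimension at least $(1-1/K)p$.

In either case, restrict $V$ to the $L=m-|C_k|$ samples outside $C_k$. Let $U$ consist of the restricted vectors that sum to zero on each true class. Then $U$ does not depend on the noise, and $\dim U\ge pL/m-K$.

For large $m$, Lemmas 2 and 6 apply with $\eta/2$. Except with exponentially small probability, they give $x\in U$ with $\sum_nD_{nk}x_n^2<-\zeta\|x\|^2$.

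A change in row $k$ of $W$ realises the field $\delta_n=x_ne_k$ outside $C_k$, with $\delta_n=0$ on $C_k$. The class sums vanish, so $L_{[m]}(\delta)=0$. By (3),

$$Q(\delta)\le\sum_{n\notin C_k}\hat D_{nk}x_n^2 .$$

By (2), we have $|\hat D-D|\le\zeta$ except with exponentially small probability. Then $Q(\delta)<0$, so $W_0$ is unstable.

*Distribution-free immunity.* We use the matrix Bernstein inequality [13]. Consider independent centred symmetric matrices of size at most $m$ and norm at most $\ell$, whose second moments sum to a matrix of norm at most $\ell$. For $\zeta\le1$, their sum has norm above $\zeta$ with probability at most $2m\,e^{-\zeta^2/(3\ell)}$.

Let $f_n^\top$ be the rows of an orthonormal basis matrix for $V_j$, so that $\|f_n\|^2\le\ell$. Apply the inequality to $(\mathbf 1\{\tilde y_n=i\}-T_{ji})f_nf_n^\top$. With probability at least $1-2K^2m\,e^{-\zeta^2/(3\ell)}$, for all $j,i$ and all $x,x'\in V_j$,

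$$\Big|\sum_{n\in C_j\cap S_i}x_nx_n'-T_{ji}\langle x,x'\rangle\Big|\le\zeta\|x\|\|x'\| .$$

Let $X_j$ be the mean-zero part of $V_j$. We use three choices of vectors:

- Taking $x=x'=\mathbf 1$ gives $|\hat T_{ji}-T_{ji}|\le\zeta$.
- Taking $x\in X_j$ and $x'=\mathbf 1$ gives $\|\bar x\|^2\le C\zeta^2\|x\|^2$ for small $\zeta$.
- Taking $x=x'$ gives $\sum_nD_{nk}x_n^2\ge(\mathbb ED_{nk}-K\zeta)\|x\|^2$.

The left side of (8) equals $\sum_nD_{nk}(x_n^2-\bar x_n^2)$. For a small fixed $\zeta$, inequality (8) therefore holds with $\tau_k=2$ and $\kappa=\frac12\min\{\mathbb ED^{\rm in},\mathbb ED^{\rm out}\}>0$. Lemma 4 completes the proof. ∎

**Proof of Theorems 2 and 4.** Theorem 2 is a special case of Theorem 4. Let $\Xi_j$ be the $M\times r$ matrix of nuisance coordinates of class $j$. Then $V_j=\mathbb R\mathbf 1+\operatorname{range}\Xi_j$ and $r/M\to\gamma$. By (2), when arguing over the Gaussian features we may condition on labels with $\hat T\to T$.

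**Step 1: Stability for $\gamma<\gamma_G$.** For $k>K$, take $\tau=\tau_{\rm out}$. For $k\le K$, take $\tau$ slightly above $\max\{\tau_{\rm in},\tau_c\}$. In both cases the corresponding function satisfies $\psi(\tau)>\gamma$. Put $\tau_k=\tau-2\kappa$. For small $\kappa$, these numbers meet the requirements of Lemma 4.

Let $B$ be the matrix of the left side of (8) minus its right side. On vectors that are constant on cells, $B+\tau I$ acts as $\kappa I$. Its other eigenvalues are among the numbers $D_{nk}+\tau-\kappa$, which are positive for small $\kappa$. Hence

$$\tau\operatorname{tr}(B+\tau I)^{-1}\le\frac{K\tau}\kappa+\sum_{n\in C_j}\frac\tau{D_{nk}+\tau-\kappa}=M\big(1-\psi(\tau)+O(\kappa)+o(1)\big).$$

For small fixed $\kappa$, Lemma 5 gives (8) on $X_j=\operatorname{range}\Xi_j$, for all $j$ and $k$, with probability tending to one. Lemma 4 gives stability.

**Step 2: $W_0$ is not a global maximiser.** Choose a mislabelled sample $n\in C_j$, and move $z_n$ alone from $e_j$ to $e_d$. All matrices in (1) remain diagonal. Expanding the logarithms, the objective changes by

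$$-\frac a{2m}\hat D_{nd}+O(m^{-2})=\frac a{2m}\big(w_s-w_N+o(1)\big)>0 .$$

This configuration is a limit of network outputs, up to signs. Almost surely there is $v\in\mathbb R^{r+1}$ orthogonal to $(1,\xi_n)$ and to no other $(1,\xi_{n'})$ in class $j$. Replace block $j$ of $W_0$ by $e_jv^\top+t\,e_d(1,0,\dots,0)$, and let $t\downarrow0$. Then $z_n=e_d$, while the other outputs of class $j$ tend to $\pm e_j$.

**Step 3: Instability for $\gamma>\gamma_G$.** If $\gamma_G=\gamma^\star$, apply Theorem 3 conditionally on the features.

Otherwise, $\tau_c>\tau_{\rm in}$ and $\gamma_G=\psi_{\rm in}(\tau_c)<\gamma_{\rm in}$. By using only some of the nuisance coordinates, we may assume $\gamma<\gamma_{\rm in}$. Choose $\tau\in(\tau_{\rm in},\tau_c)$ with $\psi_{\rm in}(\tau)<\gamma$.

Fix distinct $j,k\le K$. An orthogonal change of basis inside each cell splits $\Xi_j$ into two independent standard Gaussian matrices. The first, $Y\in\mathbb R^{K\times r}$, records the normalised cell sums. The second has $M-K$ rows $g_l^\top$, each carrying the weight $D_l=D_{nk}$ of its cell. For $x=\Xi_j\theta$,

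$$\sum_nD_{nk}(x_n-\bar x_n)^2=\theta^\top A\theta,\qquad A=\sum_lD_lg_lg_l^\top,\qquad\|\bar x\|=\|Y\theta\| .$$

Let $A_l$ omit term $l$. Apply Lemma 5 to $\operatorname{diag}(D_l)-\kappa I$ at $\tau_{\rm in}$, with $\kappa$ small, and also with any one row removed. The singular values of these Gaussian matrices are of order $\sqrt M$, except with exponentially small probability, because $\gamma<1$. A union bound shows that $A$ and all the $A_l$ dominate $cMI$, with probability tending to one.

On this event, $A^{-1}-A_l^{-1}$ has rank at most one and norm $O(1/M)$. Concentration of Gaussian quadratic forms gives, in probability and uniformly in $l$,

$$q_l:=g_l^\top A_l^{-1}g_l=\operatorname{tr}A^{-1}+o(1),\qquad YA^{-1}Y^\top=(\operatorname{tr}A^{-1})I+o(1).$$

By the Sherman–Morrison formula, $r=\sum_lD_lq_l/(1+D_lq_l)$. If $\operatorname{tr}A^{-1}\le1/\tau$, the denominators stay away from zero, since $\tau>\rho$. We would then obtain

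$$\gamma=\psi_{\rm in}(1/\operatorname{tr}A^{-1})+o(1)\le\psi_{\rm in}(\tau)+o(1),$$

a contradiction. Thus $\operatorname{tr}A^{-1}>1/\tau$ with probability tending to one.

For $b\in\mathbb R^K$, set $\theta=A^{-1}Y^\top(YA^{-1}Y^\top)^{-1}b$. Then $Y\theta=b$ and $\theta^\top A\theta\le(\tau+o(1))\|b\|^2$. Since $A\succeq cMI$, we also have $\|\Xi_j\theta\|=O(\|b\|)$. Any prescribed cell means are therefore realised by some $x\in V_j$ with

$$\sum_n\hat D_{nk}(x_n-\bar x_n)^2\le(\tau+o(1))\|\bar x\|^2.\tag{10}$$

The same holds with $j$ and $k$ exchanged.

By Lemma 3, there are $v,v'\in\mathbb R^K$ with $F_\tau(v,v')<0$. Shift them so that $\mathbb E_jv=\mathbb E_kv'=\mu$. Realise the cell means $v-\mu\mathbf 1$ in coordinate $k$ of class $j$, and $v'-\mu\mathbf 1$ in coordinate $j$ of class $k$. Add the constant $\mu$ to both. These choices use different blocks of $W$, so they can be made together. By (4), (6) and (10),

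$$Q(\delta)/M\le F_\tau(v,v')+o(1)<0 .$$

**Step 4: The closed form.** Assume $a\ge3\sqrt K$ and $\alpha\le1/2$. Put $\sigma=P+N\ge2s$ and $y=PN$.

*Case 1: $s\ge1.4$ or $Ns\ge1$.* Direct substitution gives

$$\psi_{\rm in}(1)=\frac{(P-N)^2(1+y)}{a(1+y+2P)(1+y+2N)}\ge\frac{(P-N)^2}{a(1+2\sigma+5y)},$$

$$\gamma_{\rm out}=\frac{(1-1/K)(P-N)^2}{a(1+s)\big(\sqrt{P+y}+\sqrt{N+y}\big)^2}\le\frac{(P-N)^2}{a(1+s)(\sigma+4y)} .$$

So $\psi_{\rm in}(1)\ge\gamma_{\rm out}$ provided that $s\ge1$ and $(s-1)\sigma+3y\ge1$. If $s\ge1.4$, then $(s-1)\sigma\ge1.12$. If $Ns\ge1$, then $s>1$ and $y>1$. The condition holds in both situations.

Since $\tau_{\rm in}\le\max\{\tau_{\rm in},\tau_c\}\le1$, Lemma 2 gives $\gamma_G=\gamma_{\rm out}=\gamma^\star$.

*Case 2: $s<1.4$ and $Ns<1$.* Since $s\ge3/\sqrt K$, we have $K\ge5$. It suffices to show that $\tau=\tau_{\rm in}$ is admissible.

As $N<1$, we have $\tau>\lambda(P,N)>\lambda(N,N)$, so Lemma 3 applies. Inequality (7) is immediate if $\tau\le\lambda_0$, so assume $\tau>\lambda_0$.

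The conditions $N<s$ and $Ns<1$ give $\lambda(N,N)<\lambda_0$. Also $2w_Pw_N/(\tau-\lambda(P,N))=\sqrt y$ and $\tau\le1$. The left side of (7), divided by $w_s^2$, is therefore at most

$$\frac{(1-\lambda_0)\sqrt y+(K-2)w_N^2}{w_s^2}=\Big(s+\frac1s\Big)\frac{\sqrt y}s+(K-2)\Big(\frac{w_N}{w_s}\Big)^2.\tag{11}$$

We have $N/s=K\alpha/(K-1)\le5/8$. The ratio $w_N/w_s$ increases with $N/s$ and with $s$, so

$$\frac{w_N}{w_s}\le\frac58\cdot\frac{2.4}{1.875}=0.8 .$$

Next, $\sqrt y/s\le K/(2\sqrt{K-1})\le0.56\sqrt K$. By convexity on $[3/\sqrt K,\,1.4]$,

$$s+1/s\le\max\{2.12,\ \sqrt K/3+3/\sqrt K\}.$$

The first term on the right of (11) is thus at most $\max\{1.19\sqrt K,\ 0.19K+1.68\}$. For $K\ge5$, this is less than $0.36K+1.28$. The second term is at most $0.64K-1.28$.

Their sum is less than $K$, which proves (7). Hence $\tau_c\le\tau_{\rm in}$ and $\gamma_G=\gamma^\star$. ∎
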